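# The Circuit Cost of High-Precision Fidelity Estimation for Mixed States

Claude

*Autonomous unpublished manuscript*

**Abstract.** On many quantum platforms, a new measurement circuit costs far more than another shot. Common randomized measurements reduce the number of circuits needed to estimate a small infidelity with multiplicative precision, but the existing theory requires a pure target. Here we determine this number for every target state in dimension $d$, for arbitrary noise and nonadaptive circuits without ancillas. Up to logarithmic factors and a constant rescaling of the infidelity level $\bar\epsilon$, it equals $1+K^2/d$, where $K$ is the effective number of target eigenvalues in the spectral tail of weight $\bar\epsilon$. For targets with a product spectrum, the cost therefore jumps from at most six circuits to exponentially many at half the maximal entropy. If the circuits are chosen before the target is known, the optimal cost for rank-$k$ targets at high precision is $\Theta(1+k^2/d)$, and five circuits suffice when $k\ll\sqrt d$. With Clifford circuits the cost is instead linear in $k$, up to powers of $\log k$, for any qubit number.

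---

*Introduction*—Fidelity estimation is the standard way to assess a prepared quantum state. Direct fidelity estimation [1] and shadow estimation [2] rely on randomly chosen measurement circuits. Since changing a circuit is often much slower than repeating it, the number of distinct circuits has become a resource in its own right [3]. Common randomized measurements (CRM) lower this number by subtracting the signal predicted by a prior state [4]. Yang, Chen, Li, and Zhu [5] applied CRM to high-precision fidelity estimation (HPFE), in which the allowed error is proportional to the infidelity $\epsilon$. They showed that $O(1/\epsilon)$ Clifford circuits suffice for a pure target, and a constant number under Pauli noise.

The variance bounds of Ref. [5] allow a mixed prior, but its fidelity protocol needs a pure target, because otherwise the fidelity is nonlinear. How many circuits does HPFE require when the target is mixed, as for a thermal state, a subsystem, or a calibrated noise model? Earlier work counts copies for mixed targets [6, 7], and counts circuits for tomography [8, 9] or for linear observables [10]. We know of no work on the present question.

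The available methods proceed by reconstruction. For a rank-$k$ target in dimension $d$, applying the bounds of Ref. [5] to the $k^2$ matrix elements on the support gives $O(k^3/\epsilon)$ Clifford circuits, or $O(1+k^3/(d\epsilon))$ circuits from a 4-design. Iterated CRM achieves low-rank tomography [9], but its circuit cost grows with the rank, the qubit number, and the accuracy.

In this paper, we give nearly matching upper and lower bounds on the circuit cost for each individual target. We also find the optimal cost, up to a constant factor, when the circuits cannot depend on the target. In both cases a constant number of circuits suffices up to rank of order $\sqrt d$, whatever the noise. Clifford circuits cannot achieve this, and we determine their worst-case cost up to powers of $\log k$.

*HPFE for mixed targets*—Let $\mathcal H$ be the Hilbert space of $n$ qubits and $d=2^n$. The infidelity between an unknown system state $\rho$ and a known target $\sigma$ is $\epsilon=1-\|\sqrt\rho\sqrt\sigma\|_1^2$. We write $\|\cdot\|_p$ for Schatten norms and $\|\cdot\|$ for the operator norm.

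A protocol selects $N\ge1$ unitaries on $\mathcal H$, possibly at random and with arbitrary correlations, before seeing any data. Each unitary is applied to $R$ copies of $\rho$ and followed by a computational-basis measurement. Arbitrary postprocessing then gives an estimate $\hat\epsilon$. This model contains standard, thrifty, and CRM shadow estimation. It excludes ancillas, with which a single setting can be informationally complete [11].

Fix $r,\delta\in(0,1/2)$. A protocol achieves HPFE at level $\bar\epsilon\in(0,1]$ if

$$
\Pr\big[\,|\hat\epsilon-\epsilon|\le r\bar\epsilon\,\big]\ge1-\delta\qquad\text{for every }\rho\text{ with }\epsilon\le\bar\epsilon. \tag{1}
$$

This is multiplicative precision once the order of magnitude of $\epsilon$ is known. Let $N(\sigma,\bar\epsilon)$ be the least $N$ for which Eq. (1) can be achieved with some finite $R$. In the main text, $c$ and $C$ denote positive constants that depend only on $r$ and $\delta$. All proofs are in the Supplemental Material.

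*Measuring a block with five circuits*—Tomography of a $b$-dimensional system needs $b+1$ bases [12]. A $b$-dimensional block of a larger density matrix is much cheaper, even though the rest of the space is occupied by an unknown state.

**Lemma 1.** *Suppose $b\le d$ is a power of 2 and $J:\mathbb C^b\to\mathcal H$ is an isometry. Then there are $1+4\lceil b^2/d\rceil$ circuits whose outcome probabilities determine $J^\dagger\rho J$ linearly, for every $\rho$.*

The rest of $\mathcal H$ serves as the ancilla space of an informationally complete measurement on the block, and its unknown contribution cancels among four related circuits. Parameter counting shows that the order $1+b^2/d$ is optimal.

*Circuit cost for a given target*—For $0<\eta\le1$, let $\mu_\eta$ be the least $\mu$ such that the eigenvalues of $\sigma$ not exceeding $\mu$ sum to at least $\eta$. Define the *tail dimension*

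$$
K_\eta(\sigma):=\eta/\mu_\eta\le\operatorname{rank}\sigma .
$$

**Theorem 1.** *Suppose $\sigma$ is any state on $\mathcal H$ and $K=K_{r^2\bar\epsilon/100}(\sigma)$. Then*

$$
N(\sigma,\bar\epsilon)\le6+\frac{C\,[K+\ln(2/\bar\epsilon)]^2}{d}.
$$

The tail dimension can be far smaller than the rank, so the protocol does not reconstruct $\rho$ on the support of $\sigma$. Instead, we write the squared Bures distance as a positive integral of spectral sums of the reweighted deviation $\rho-\sigma$. We estimate each sum from a small random block of this deviation, in the spirit of the eigenvalue sketches of Ref. [13]. Lemma 1 measures all these blocks at once.

**Theorem 2.** *Suppose $\sigma$ is any state on $\mathcal H$ and $K=K_{\bar\epsilon}(\sigma)$. Then*

$$
N(\sigma,\bar\epsilon)\ge\frac{c\,K^2}{d\,\ln^8(2+K)} .
$$

All our lower bounds hold even if the outcome probabilities are known exactly. The proof of Theorem 2 combines moment matching with Gaussian smoothing, as in L. F. Yang's lower bound for sketching Schatten norms [14], and uses size-biased priors as in Ref. [15]. The result of Ref. [14] concerns general matrices. We need density operators with nearly extreme fidelities, and give a short direct proof for this case.

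*Oblivious measurements*—In shadow estimation, the data can be collected before the target is chosen. Call a protocol *oblivious* if the distribution of its circuits does not depend on $\sigma$.

**Theorem 3.** *Suppose $1\le k<d$. Then an oblivious protocol achieves HPFE for each target of rank at most $k$ with*

$$
N\le5+\frac{Ck^2}{d},\qquad R=\frac{\operatorname{poly}(k)}{\bar\epsilon^{\,2}},
$$

*using circuits that do not depend on $\bar\epsilon$. Conversely, if $\bar\epsilon\le c/k^6$, then every oblivious protocol for these targets has $N\ge k(k+2)/(d-1)$.*

The protocol scrambles the state, measures blocks of size $O(k)$, and inverts the scrambling exactly on the support of the target. It draws on sketched regression [16] and on the conditional measurements of Ref. [17]. Neither $N$ nor $R$ grows with the qubit number.

*Clifford measurements*—For pure targets, Clifford measurements can outperform 4-designs [5]. For mixed targets, the restriction to Clifford circuits is costly.

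**Theorem 4.** *Suppose $1\le k<d$ and only Clifford circuits are allowed.*

1. *An oblivious protocol achieves HPFE for each target of rank at most $k$ with $N\le Ck\ln^2(2k)$, for all $n$ and $\bar\epsilon$.*
2. *If $\bar\epsilon\le c/k^6$, then every oblivious protocol for these targets has $N>k/2$.*
3. *For every $\bar\epsilon$, some target of rank at most $k$ requires $N\ge ck/\ln^8(2k)$, even with circuits tailored to it.*

The upper bound iterates CRM as in shadow bootstrapping [9]. A preliminary compression removes the dependence on $n$, and a tangent-space estimate of the kind used in Ref. [18] removes the dependence on $\bar\epsilon$.

When $d\ge Ck^4$, the scrambler in Theorem 3 can be a random Clifford unitary. Non-Clifford gates on only $O(\log 2k)$ qubits then reduce the cost from $\Omega(k)$ circuits to five.

*Illustration*—For $\sigma=\mathbb 1/d$ we have $K_\eta=\eta d$, so the cost is $1+\bar\epsilon^{\,2}d$ up to logarithmic factors. A constant level needs nearly as many circuits as full tomography, while six suffice at level $c/\sqrt d$ for large $n$. Thus a smaller infidelity can be exponentially *cheaper* to estimate in terms of circuits.

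Next, take the magic cluster state of Ref. [5], apply independent $Z$ errors with probability $0<p\le1/2$ to its qubits, and use the result as the target. Its eigenvalues are $p^{|x|}(1-p)^{n-|x|}$ for $x\in\{0,1\}^n$. The law of large numbers gives $K_\eta=2^{nh(p)+o(n)}$ for fixed $\eta<1$, where $h$ is the binary entropy. For fixed $\bar\epsilon<1$ and large $n$, Theorems 1 and 2 yield

$$
N\le6\quad\text{if }h(p)<\tfrac12,\qquad N=2^{[2h(p)-1]n+o(n)}\quad\text{if }h(p)>\tfrac12 .
$$

The transition occurs at $p\approx0.110$.

*Summary*—The circuit cost of HPFE is governed by the tail dimension of the target, and becomes large only when this dimension exceeds $\sqrt d$. For oblivious protocols, the rank replaces the tail dimension. Clifford circuits have a worst-case cost that is nearly linear in the rank. Logarithmic gaps remain between Theorems 1 and 2 and within Theorem 4. We have not optimized the number of shots or the classical running time, and Theorems 1 and 4 assert only that $R$ is finite. The cost of adaptive protocols is left open.

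---

# Supplemental Material

Here we prove Lemma 1 and Theorems 1–4. Hermitian operators form a real Euclidean space with inner product $\operatorname{Tr}(XY)$. Constants may change from line to line.

The lower bounds use two priors on $\rho$, both independent of the circuits. If the resulting vectors of outcome probabilities have laws within total variation (TV) distance $\eta$, then the two error probabilities of any test sum to at least $1-\eta$. Our priors produce a nonpositive operator with small probability. We count this event as an error, and feed the estimator fixed outcomes whenever the formal probabilities are not distributions.

## S1. Relation between the Bures distance and the infidelity

For $A,B\ge0$, let $D(A,B)^2=\operatorname{Tr}A+\operatorname{Tr}B-2\|\sqrt A\sqrt B\|_1$. Then $D$ is a metric, $D^2$ is jointly convex, and [19, 20]

$$
D(XX^\dagger,YY^\dagger)\le\|X-Y\|_2,\qquad D(A,B)^2\le\|A-B\|_1. \tag{S1}
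$$

For an isometry $Q$ into $\mathcal H$, write

$$
\rho_Q=Q^\dagger\rho Q,\quad\sigma_Q=Q^\dagger\sigma Q,\quad\lambda=1-\operatorname{Tr}\rho_Q,\quad D_Q=D(\rho_Q,\sigma_Q).
$$

**Lemma S1.** *Suppose $\eta=r/10$, $\epsilon\le\bar\epsilon$, $QQ^\dagger$ commutes with $\sigma$, and $\operatorname{Tr}\sigma_Q\ge1-\eta^2\bar\epsilon$. Then $\lambda+D_Q^2\le3\bar\epsilon$. Moreover, estimates of $\sqrt\lambda$ and $D_Q$ within $\eta\sqrt{\bar\epsilon}$ determine $\epsilon$ within $r\bar\epsilon$.*

*Proof.* Put $x=D(\rho,\sigma)^2=2-2\sqrt{1-\epsilon}\le2\bar\epsilon$ and $\sigma'=Q\sigma_QQ^\dagger$. By definition $D(\rho,\sigma')^2=\lambda+D_Q^2$, and Eq. (S1) gives $D(\sigma,\sigma')\le\eta\sqrt{\bar\epsilon}$. The triangle inequality proves the first claim.

It also shows that the estimates determine $\sqrt x$ within $3\eta\sqrt{\bar\epsilon}$, and hence $x$ within $10\eta\bar\epsilon$. Finally, $\epsilon=x-x^2/4$ is 1-Lipschitz on $[0,2]$. ∎

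## S2. Proof of Lemma 1

Put $s=\min\{b,d/b\}$, write $\mathcal H=\mathbb C^{d/(sb)}\otimes\mathbb C^s\otimes\mathbb C^b$, and define

$$
J_z=|z\rangle\otimes|0\rangle\otimes\mathbb 1 . \tag{S2}
$$

After a fixed unitary we may assume $J=J_0$. We measure the first register in the computational basis and determine all blocks $\rho_z=J_z^\dagger\rho J_z$ simultaneously.

There are $b$ bases $\{e_{a,x}\}_x$ of $\mathbb C^b$ that form a complete set of mutually unbiased bases together with the computational basis [12]. Split them into $b/s=\lceil b^2/d\rceil$ groups of $s$ bases. Within one group, label the Hadamard basis of $\mathbb C^s$ as $\{|\tilde a\rangle\}$, so that $\langle0|\tilde a\rangle=s^{-1/2}$. The vectors $|\tilde a\rangle|e_{a,x}\rangle$ form an orthonormal basis.

For a unitary $V$ on $\mathbb C^b$, apply $|0\rangle\langle0|\otimes V+(\mathbb 1-|0\rangle\langle0|)\otimes\mathbb 1$ to this basis. The result is an orthonormal basis with vectors

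$$
s^{-1/2}|0\rangle\otimes V|e_{a,x}\rangle+|f_{a,x}\rangle,
$$

where $f_{a,x}$ does not depend on $V$. Let $p_V$ be the probability of the outcome $(z,a,x)$ in this basis. The cross terms cancel in $p_V+p_{-V}$. With the clock matrix $Z=\operatorname{diag}(e^{2\pi ij/b})$ we therefore obtain

$$
p_{\mathbb 1}+p_{-\mathbb 1}-p_Z-p_{-Z}=\frac2s\langle e_{a,x}|X|e_{a,x}\rangle,\qquad X=\rho_z-Z^\dagger\rho_zZ .
$$

Since $X$ has zero diagonal, $X=\sum_{a,x}\langle e_{a,x}|X|e_{a,x}\rangle\,|e_{a,x}\rangle\langle e_{a,x}|$, where the sum runs over all groups. The relation $X_{jl}=(1-e^{2\pi i(l-j)/b})(\rho_z)_{jl}$ gives the off-diagonal entries of $\rho_z$. One computational-basis measurement gives the diagonal. ∎

These circuits act on at most $2\log_2b$ qubits. Also, $|1-e^{2\pi i(l-j)/b}|\ge4/b$ for $j\ne l$. So each entry of $\rho_z$ is a combination of probabilities of outcomes with first component $z$, with coefficients of modulus at most $b$.

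## S3. Upper bound for a given target

### A. Spectral sums from a random block

Fix $0<\alpha<1$. Let $g(x)=x-\ln(1+x)$ for $x\ge-\alpha$, and continue $g$ along its tangent line for $x<-\alpha$. This function is convex. With constants depending only on $\alpha$, it satisfies

$$
c\min\{x^2,|x|\}\le g(x)\le C\min\{x^2,|x|\},\qquad |g'(x)|\le C\min\{|x|,1\},\qquad |g(x)-x^2/2|\le C|x|^3. \tag{S3}
$$

In particular, $\sqrt g$ is Lipschitz. For Hermitian $A$, put $\Phi(A)=\sqrt{\operatorname{Tr}g(A)}$. The Hoffman–Wielandt inequality [21] gives

$$
|\Phi(A)-\Phi(B)|\le C\|A-B\|_2. \tag{S4}
$$

We also use Ostrowski's theorem [21]: for invertible $M$, the ordered eigenvalues of $MAM^\dagger$ are those of $A$ multiplied by factors lying between the extreme eigenvalues of $MM^\dagger$.

**Lemma S2.** *Suppose $A$ is Hermitian, $0<\theta<1$, and $S$ has $b\ge C\theta^{-4}[1+\Phi(A)^2]$ rows, with independent centered complex Gaussian entries of variance $1/b$. Then $\tilde A=SAS^\dagger-(\operatorname{Tr}A/b)\mathbb 1$ satisfies*

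$$
\mathbb E\,[\Phi(\tilde A)-\Phi(A)]^2\le C\theta\,\Phi(A)^2,
$$

*where $C$ depends only on $\alpha$.*

*Proof.* By unitary invariance we may take $A$ diagonal. Put $\gamma=\Phi(A)^2$. Split $A=A_h+A_l$, where $A_h$ contains the $\ell$ eigenvalues of modulus greater than $\theta$. Equation (S3) gives

$$
\ell\le C\gamma/\theta^2,\qquad\|A_h\|_1\le C\gamma/\theta,\qquad\|A_l\|_2^2\le C\gamma .
$$

In particular, $\ell\le\theta^2b$. The matrices $B_h=SA_hS^\dagger$ and $B_l=SA_lS^\dagger-(\operatorname{Tr}A_l/b)\mathbb 1$ are independent, because they involve different columns of $S$.

*Large eigenvalues.* Let $\Gamma$ be the Gram matrix of the $\ell$ relevant columns, and put $e=\|\Gamma-\mathbb 1\|$. The standard Gaussian covariance bound gives $\mathbb Ee^2\le C\ell/b$ [22, Sec. 4.6]. The nonzero eigenvalues of $B_h$ are those of $\Gamma^{1/2}A_h\Gamma^{1/2}$. By Eq. (S3), $|g(\kappa a)-g(a)|\le C|\kappa-1|\max\{1,\kappa\}\,g(a)$ for $\kappa\ge0$. Ostrowski's theorem then yields

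$$
\mathbb E|\Phi(B_h)^2-\Phi(A_h)^2|\le C\gamma\,\mathbb E(e+e^2)\le C\theta\gamma. \tag{S5}
$$

*Small eigenvalues.* Write $B_l=\sum_ia_iZ_i$, where $|a_i|\le\theta$, $Z_i=s_is_i^\dagger-\mathbb 1/b$, and the $s_i$ are columns of $S$. Gaussian moments give $\mathbb EZ_i=0$ and, for $i\ne j$,

$$
\mathbb EZ_i^2=\mathbb 1/b,\quad\mathbb E\operatorname{Tr}Z_i^4\le C,\quad\operatorname{Var}(\operatorname{Tr}Z_i^2)\le C/b,\quad\mathbb E(\operatorname{Tr}Z_iZ_j)^2=b^{-2}.
$$

The variables $\operatorname{Tr}Z_iZ_j$ with $i<j$ are centered and uncorrelated. Expanding, and using $|\operatorname{Tr}(Z_iZ_jZ_iZ_j)|\le\operatorname{Tr}(Z_i^2Z_j^2)$, we find

$$
\mathbb EB_l^2=\frac{\|A_l\|_2^2}{b}\mathbb 1,\qquad\mathbb E\big|\operatorname{Tr}B_l^2-\|A_l\|_2^2\big|\le\frac{C\gamma}{\sqrt b},\qquad\mathbb E\operatorname{Tr}B_l^4\le C\Big(\theta^2\gamma+\frac{\gamma^2}b\Big).
$$

Cauchy–Schwarz gives $\mathbb E\operatorname{Tr}|B_l|^3\le C\theta\gamma$, and also $\operatorname{Tr}|A_l|^3\le C\theta\gamma$. The last bound in Eq. (S3) now implies

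$$
\mathbb E|\Phi(B_l)^2-\Phi(A_l)^2|\le C\theta\gamma. \tag{S6}
$$

*Combination.* Let $P$ project onto the range of $B_h$. The operators $B_h$ and $(\mathbb 1-P)B_l(\mathbb 1-P)$ have orthogonal supports, so $\Phi^2$ is additive on them. Since $\tilde A=B_h+B_l-(\operatorname{Tr}A_h/b)\mathbb 1$, two applications of Eq. (S4) give

$$
\Big|\Phi(\tilde A)-\sqrt{\Phi(B_h)^2+\Phi(B_l)^2}\Big|^2\le C\|PB_l\|_2^2+C\|A_h\|_1^2/b .
$$

By independence, $\mathbb E\|PB_l\|_2^2=\ell\|A_l\|_2^2/b$. So the right side has mean at most $C\theta^2\gamma$. The lemma follows from Eqs. (S5) and (S6) and the inequality $|\sqrt u-\sqrt v|^2\le|u-v|$. ∎

### B. Proof of Theorem 1

Put $\eta=r/10$ and $\mu=\mu_{\eta^2\bar\epsilon}$. Let $Q$ map onto the eigenspaces of $\sigma$ with eigenvalues at least $\mu$. Lemma S1 applies by the minimality of $\mu$. One circuit measures in an eigenbasis of $\sigma$ and determines $\lambda$. It remains to estimate $D_Q$.

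Choose $\alpha=1-\eta^2/12$, and put $\rho_\alpha=\alpha\rho_Q+(1-\alpha)\sigma_Q$ and $D_\alpha=D(\rho_\alpha,\sigma_Q)$. Convexity of $D^2$ gives

$$
D_\alpha^2\le3\bar\epsilon,\qquad|D_\alpha-D_Q|\le\sqrt{1-\alpha}\,D_Q\le\eta\sqrt{\bar\epsilon}/2 .
$$

So it suffices to estimate $D_\alpha$ within $\eta\sqrt{\bar\epsilon}/2$.

*An integral formula.* For $t>0$, define

$$
w_t=\sigma_Q^{1/2}(t^2+\sigma_Q^2)^{-1/2},\qquad A_t=\alpha\,w_t(\rho_Q-\sigma_Q)w_t,\qquad\varphi(t)=\operatorname{Tr}g(A_t).
$$

Since $A_t\ge-\alpha\mathbb 1$, we have $\varphi(t)=\operatorname{Tr}A_t-\ln\det(\mathbb 1+A_t)$. Moreover,

$$
\det(\mathbb 1+A_t)=\frac{\det\big(t^2+\sigma_Q^{1/2}\rho_\alpha\sigma_Q^{1/2}\big)}{\det\big(t^2+\sigma_Q^2\big)} .
$$

The identities $\int_0^\infty w_t^2\,dt=\frac\pi2\mathbb 1$ and $\int_0^\infty\ln(1+x/t^2)\,dt=\pi\sqrt x$ therefore give

$$
D_\alpha^2=\frac2\pi\int_0^\infty\varphi(t)\,dt. \tag{S7}
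$$

*Discretization.* We have $A_t=MA_{t'}M$ with $M^2=(t'^2+\sigma_Q^2)(t^2+\sigma_Q^2)^{-1}$. For $t\ge t'$ we have $M^2\le\mathbb 1$, so Ostrowski's theorem shows that $\varphi$ is nonincreasing. Equation (S7) then gives $\varphi(t)\le5\bar\epsilon/t$.

For $t\le t'=\mu$ we have $M^2\le2$, and for $t'=1$ we have $M^2\le2/t^2$. Using Eq. (S3) in the first case and convexity of $g$ in the second, we get

$$
\varphi(t)\le C\bar\epsilon/\mu\quad(t\le\mu),\qquad\varphi(t)\le10\bar\epsilon/t^2\quad(t\ge2). \tag{S8}
$$

For $0<\tau\le1/2$, let $t_j=\tau\mu(1+\tau)^j$, and let $j_*$ be the first index with $t_{j_*}\ge1/\tau$. Define

$$
\Sigma=\frac2\pi\sum_{j=1}^{j_*}(t_j-t_{j-1})\,\varphi(t_j).
$$

Monotonicity gives $\Sigma\le D_\alpha^2$ and $(1+\tau)\Sigma\ge\frac2\pi\int_{t_1}^{1/\tau}\varphi$. By Eq. (S8), $D_\alpha^2-\Sigma\le C\tau\bar\epsilon$, where $C$ depends only on $\alpha$. Fix $\tau$ so that $|D_\alpha-\sqrt\Sigma|\le\eta\sqrt{\bar\epsilon}/6$.

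*Estimation.* Apply Lemma S2 to each $A_{t_j}$, using a matrix $S_j$ with $b_j=\lceil C\theta^{-4}(1+5\bar\epsilon/t_j)\rceil$ rows. Define $\tilde\Sigma$ by replacing $\varphi(t_j)$ with $\Phi(\tilde A_{t_j})^2$ in $\Sigma$. The triangle inequality in weighted $\ell_2$ gives

$$
\mathbb E\big(\sqrt{\tilde\Sigma}-\sqrt\Sigma\big)^2\le C\theta\Sigma .
$$

For a small constant $\theta$, Markov's inequality bounds this difference by $\eta\sqrt{\bar\epsilon}/6$ with probability at least $1-\delta/2$.

The traces $\operatorname{Tr}A_{t_j}$ are determined by the eigenbasis measurement. The matrices $S_jA_{t_j}S_j^\dagger$ are determined by the block of $\rho$ on the joint span of the columns of all $Qw_{t_j}S_j^\dagger$. This span has dimension at most

$$
\sum_jb_j\le C[\ln(2/\mu)+\bar\epsilon/\mu]\le C[K+\ln(2/\bar\epsilon)],
$$

because $\bar\epsilon/\mu=K/\eta^2$. Enlarge its dimension to the next power of two, $b\le d$. By Lemma 1, a total of $2+4\lceil b^2/d\rceil$ circuits suffices.

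Finally, our estimates are uniformly continuous in the outcome probabilities when the $S_j$ lie in a bounded set. Hence, for some finite $R$ independent of $\rho$, using frequencies changes them by at most $\eta\sqrt{\bar\epsilon}/6$ with probability at least $1-\delta/2$. ∎

## S4. Lower bound for a given target

### A. Two indistinguishable ensembles

For a state $\omega$ on $\mathbb C^m$, let $f(\omega)=\operatorname{Tr}\sqrt{\omega/m}$. This is its root fidelity with the maximally mixed state.

**Lemma S3.** *Suppose $\eta>0$ and $m$ is sufficiently large. Then there are random unit-trace Hermitian operators $\omega_0,\omega_1$ on $\mathbb C^m$ with the following properties.*

*(a) With probability at least $1-\eta$, both are states, $f(\omega_0)\le\eta$, and $f(\omega_1)\ge1-\eta$.*

*(b) Their images under any real linear map of rank at most $c_\eta m^2/\ln^8m$ are within TV distance $\eta$.*

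*Proof.* Fix a large integer $B$ depending on $\eta$. Put $\beta=B/(B+1)$, $q=\lceil2\log_2m\rceil$, $p=(B+1)q$, and $L=1+B^2p^2$. Define

$$
F(\phi)=\frac1{Bq}\Big|\sum_{j=0}^{Bq-1}e^{ij\phi}\Big|^2,\qquad a(\phi)=1+B^2p^2\sin^2(\phi/2).
$$

Let $\nu_1$ put mass $F(\phi)/p$ at $a(\phi)$ for each $\phi=2\pi j/p$ with $0\le j<p$. Define $\nu_0$ in the same way with $\phi=(2j+1)\pi/p$.

Both grids integrate trigonometric polynomials of degree less than $p$ exactly. So $\nu_0$ and $\nu_1$ are probability measures on $[1,L]$ with the same moments up to order $q$. Moreover, $\nu_1(\{1\})=\beta$, while $\nu_0$ is supported in $[B^2,L]$.

Let $\pi_i$ be the measure $\nu_i(da)/a$, with the remaining mass placed at 0. Then $\pi_0$ and $\pi_1$ have mean 1 and the same moments up to order $q+1$, and

$$
\pi_0(a\ne0)\le B^{-2},\qquad\pi_1(a=1)=\beta .
$$

Draw independent $a_j\sim\pi_i$ and Haar-random unit vectors $u_j$. Let $G$ be an independent centered Gaussian traceless Hermitian matrix with variance $1/m$ in each orthonormal coordinate. Set

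$$
H=\Big(1+\frac1B\Big)\mathbb 1+\frac1B\Big[\frac G4+\sum_{j=1}^{Bm}a_j\Big(u_ju_j^\dagger-\frac{\mathbb 1}m\Big)\Big],\qquad\omega_i=\frac{\beta H}{m}.
$$

*(a)* All statements in this part hold with probability $1-o(1)$ as $m\to\infty$. The matrix $G$ is the traceless part of a GUE matrix with limiting norm 2, so $\|G\|\le3$. The empirical mean of the $a_j$ is $1+o(1)$, because its variance is at most $L/m$. Hence $W=B^{-1}\sum_ja_ju_ju_j^\dagger$ satisfies

$$
0\le W\le H\le W+(2/B)\mathbb 1,\qquad\operatorname{Tr}W=(1+o(1))m .
$$

For $i=0$, we have $\operatorname{rank}W\le(1+o(1))m/B$. Cauchy–Schwarz gives $f(\omega_0)\le3/\sqrt B$.

For $i=1$, let $W_1\le W$ contain only the terms with $a_j=1$. The overlaps $|u_j^\dagger u_l|^2$ with $j<l$ are pairwise independent, with mean $1/m$ and variance at most $m^{-2}$. Chebyshev's inequality gives

$$
\operatorname{Tr}W_1=(\beta+o(1))m,\qquad\operatorname{Tr}W_1^2=(\beta/B+\beta^2+o(1))m\le(1+o(1))m .
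$$

Hölder's inequality states that, for nonzero $A\ge0$,

$$
(\operatorname{Tr}\sqrt A)^2\ge(\operatorname{Tr}A)^3/\operatorname{Tr}A^2. \tag{S9}
$$

Applied to $W_1$, it gives $f(\omega_1)\ge\beta^2-o(1)$. This proves (a) for large $B$.

*(b)* We may take the map to be the orthogonal projection $\mathcal P$ onto a space of traceless Hermitian operators. Put $\kappa=1/(128L^2)$, and suppose that this space has dimension at most $\kappa^2m^2/4$. This threshold is of order $m^2/\ln^8m$.

Write $x_u=\mathcal P(uu^\dagger)$, and change the laws of the $a_j$ one at a time. Adding independent summands cannot increase TV distance. So it suffices to show that the laws of $ax_u+\mathcal PG/4$, for $a\sim\pi_0$ and $a\sim\pi_1$, are at distance $o(1/m)$.

We have $\mathbb E\|x_u\|_2^2=\operatorname{rank}\mathcal P/[m(m+1)]\le\kappa^2/4$, and $u\mapsto\|x_u\|_2$ is 2-Lipschitz. Lévy's lemma [23] gives

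$$
\Pr[\|x_u\|_2>\kappa]\le2e^{-cm\kappa^2}=o(1/m).
$$

Let $\chi_u$ be the indicator of $\|x_u\|_2\le\kappa$.

For traceless $X$, the Haar moment $\mathbb E\langle u|X|u\rangle^{2j}$ is a sum of $(2j)!$ products of traces, divided by $m(m+1)\cdots(m+2j-1)$. Each product has modulus at most $\|X\|_2^{2j}$. By Cauchy–Schwarz,

$$
\mathbb E|m\langle u|X|u\rangle|^j\le2^jj!\,\|X\|_2^j. \tag{S10}
$$

Let $\ell_x$ be the density of $x+\mathcal PG/4$ relative to that of $\mathcal PG/4$. Under the latter law, $\mathbb E\,\ell_x\ell_y=e^{16m\operatorname{Tr}(xy)}$. Define

$$
h=\int(\pi_1-\pi_0)(da)\,\mathbb E_u[\chi_u\ell_{ax_u}],\qquad\Delta_j=\int a^j\,(\pi_1-\pi_0)(da).
$$

Then $\Delta_j=0$ for $j\le q$, and $|\Delta_j|\le L^j$. Since $\operatorname{Tr}(x_ux_v)=\langle u|x_v|u\rangle$, expanding the exponential and using Eq. (S10) gives

$$
\mathbb Eh^2=\sum_{j>q}\frac{16^j\Delta_j^2}{j!}\,\mathbb E_{u,v}\big[\chi_u\chi_v(m\langle u|x_v|u\rangle)^j\big]\le\sum_{j>q}(32L^2\kappa)^j\le4^{-q}.
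$$

The required TV distance is therefore at most $2^{-q}+\Pr[\chi_u=0]=o(1/m)$. ∎

### B. Proof of Theorem 2

We may assume that $K$ is large. Fix $\eta>0$ with $10\eta<1-2r$ and $3\eta<1-2\delta$. Let $\mathcal H_0$ be spanned by eigenvectors of $\sigma$ whose eigenvalues are at most $\bar\epsilon/K$ and sum to at least $\bar\epsilon$. Such a space exists by the definition of $K$.

Sort these eigenvalues and group them into consecutive blocks of size $m=\lfloor\eta K\rfloor$. Each block, including a final incomplete one, has weight at most $\eta\bar\epsilon$. Put $y_0=1-\sqrt{1-\bar\epsilon}\le\bar\epsilon$. We can then select consecutive complete blocks $\sigma_j$, with weights $w_j=\operatorname{Tr}\sigma_j$, such that

$$
w:=\sum_jw_j\in[y_0-\eta\bar\epsilon,\;y_0].
$$

Define $\rho(\omega)$ by replacing every selected block $\sigma_j$ of $\sigma$ with $w_j\omega$. Let $l_j$ and $u_j$ be the smallest and largest eigenvalues of $\sigma_j$. For a state $\omega$, both $\|\sqrt{\sigma_j}\sqrt{w_j\omega}\|_1$ and $w_jf(\omega)$ lie in $[ml_jf(\omega),mu_jf(\omega)]$. Also, $\sum_jm(u_j-l_j)\le\eta\bar\epsilon$ by telescoping. Thus $y=1-\|\sqrt{\rho(\omega)}\sqrt\sigma\|_1$ satisfies

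$$
0\le y\le y_0,\qquad|y-w[1-f(\omega)]|\le\eta\bar\epsilon .
$$

The infidelity is $\epsilon=2y-y^2\le\bar\epsilon$. It is at most $4\eta\bar\epsilon$ if $f(\omega)\ge1-\eta$, and at least $(1-6\eta)\bar\epsilon$ if $f(\omega)\le\eta$. The gap exceeds $2r\bar\epsilon$.

An HPFE protocol therefore distinguishes the ensembles of Lemma S3 with error probabilities summing to at most $2(\delta+\eta)<1-\eta$. But its outcome probabilities are an affine function of $\omega$ of rank at most $Nd$. Lemma S3(b) forces $Nd>c_\eta m^2/\ln^8m$. ∎

## S5. Oblivious measurements

### A. Random compression

Let $Q:\mathbb C^k\to\mathcal H$ be an isometry and $U$ a random unitary. With $J_z$ as in Eq. (S2), define

$$
S_z=\sqrt{d/b}\,J_z^\dagger U,\quad M_z=S_z^\dagger S_z,\quad\Gamma_z=Q^\dagger M_zQ,\quad\omega_z=S_z\rho S_z^\dagger .
$$

Call $z$ *good* if $\Gamma_z\ge\mathbb 1/2$. This can be checked without knowing $\rho$. For good $z$, put $T_z=\Gamma_z^{-1}Q^\dagger S_z^\dagger$ and $P_z=S_zQT_z$. Then $\|T_z\|^2\le2$, and $P_z$ is the orthogonal projector onto the range of $S_zQ$.

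Fix a nonempty set of labels $z$. Let $\tilde\rho$ and $\tilde\lambda$ be the averages of $T_z\omega_zT_z^\dagger$ and $\operatorname{Tr}[(\mathbb 1-P_z)\omega_z]$ over its good labels.

**Lemma S4.** *Let $0<\zeta<1$. Suppose $U$ is Haar random and $b\ge C_\zeta k$, or $U$ is drawn from a 2-design and $b\ge C_\zeta k^2$, or $b=d$. Then, with probability at least $1-\zeta$, at least half of the labels are good and*

$$
D(\tilde\rho,\rho_Q)^2\le\zeta\lambda,\qquad|\tilde\lambda-\lambda|\le\zeta\lambda .
$$

*Proof.* Write $\sqrt\rho=QX+Y$ with $Q^\dagger Y=0$, so that $XX^\dagger=\rho_Q$ and $\|Y\|_2^2=\lambda$. Put $e_z=\|Q^\dagger M_zY\|_2^2$. For good $z$,

$$
T_zS_z\sqrt\rho=X+\Gamma_z^{-1}Q^\dagger M_zY,\qquad(\mathbb 1-P_z)S_z\sqrt\rho=(\mathbb 1-P_z)S_zY,
$$

and $\|P_zS_zY\|_2^2\le2e_z$. Concatenate the factors for different $z$ and apply Eq. (S1). With averages over the good labels, we obtain

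$$
D(\tilde\rho,\rho_Q)^2\le4\operatorname{avg}e_z,\qquad|\tilde\lambda-\lambda|\le\operatorname{avg}\big(\big|\|S_zY\|_2^2-\lambda\big|+2e_z\big). \tag{S11}
$$

If $b=d$, then $M_z=\mathbb 1$ and both errors vanish.

In general, $M_z-\mathbb 1$ is traceless and $\|M_z-\mathbb 1\|_2^2=d^2/b-d$. The 2-design property gives, for every operator $A$,

$$
\mathbb E|\operatorname{Tr}[A(M_z-\mathbb 1)]|^2\le\frac{d^2/b-d}{d^2-1}\|A\|_2^2\le\frac{\|A\|_2^2}b .
$$

Consequently,

$$
\mathbb Ee_z\le\frac{k\lambda}b,\qquad\mathbb E\big|\|S_zY\|_2^2-\lambda\big|\le\frac{\lambda}{\sqrt b},\qquad\mathbb E\|\Gamma_z-\mathbb 1\|_2^2\le\frac{k^2}b .
$$

A label is thus bad with probability at most $4k^2/b$.

For Haar-random $U$, each unit vector $x$ satisfies $\Pr[|x^\dagger\Gamma_zx-1|>1/4]\le2e^{-cb}$ [23]. A $1/4$-net of the unit sphere then bounds the probability of a bad label by $2\cdot9^{2k}e^{-cb}$.

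In either case, Markov's inequality shows that at least half of the labels are good, except with probability $\zeta/2$. The averages in Eq. (S11) are then at most twice the averages over all labels. A second use of Markov's inequality completes the proof. ∎

### B. Proof of Theorem 3

*Upper bound.* Take $U$ Haar random, and let $b=O(k)$ be a power of two allowed by Lemma S4 for a small constant $\zeta$. Follow $U$ with the circuits of Sec. S2. This uses at most $5+4b^2/d$ circuits, none of which depends on $\sigma$ or $\bar\epsilon$.

In postprocessing, let $Q$ map onto the support of $\sigma$, and use all $d/(sb)$ labels. If at least half are good, then $d/b$ divided by the number of good labels is at most $2b$. By the last paragraph of Sec. S2, $\tilde\lambda$ and the entries of $\tilde\rho$ are linear in the outcome probabilities, with coefficients bounded by $\operatorname{poly}(b)$.

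By Chebyshev's inequality, $R=\operatorname{poly}(k)/\bar\epsilon^{\,2}$ shots per circuit estimate $\tilde\lambda$, and $\tilde\rho$ in trace norm, within $\zeta\bar\epsilon$ with probability at least $1-\zeta$. Taking positive parts at most doubles these errors. Equation (S1) and Lemma S4 then give $\sqrt\lambda$ and $D_Q$ within $O(\sqrt{\zeta\bar\epsilon})$, and Lemma S1 applies.

The same proof works for a random Clifford unitary $U$ with $b=O(k^2)$. It then gives five circuits when $d\ge Ck^4$.

*Lower bound.* Fix $\eta>0$ with $3\eta<1-2r$ and $5\eta<1-2\delta$. Work in a fixed subspace $\mathcal H_0$ of dimension $m=k+1$. Suppose $N(d-1)<m^2-1$. Then every choice of circuits has an *invisible* operator: a traceless Hermitian $X$ on $\mathcal H_0$ with $\|X\|_2=1$ whose addition changes no outcome probability.

Draw a Haar-random unit vector $v\in\mathcal H_0$ and take the target $\sigma=(\mathbb 1-vv^\dagger)/k$. Since the protocol is oblivious, $v$ is independent of $X$. Let $G$ be a standard Gaussian vector in

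$$
\mathcal T_v=\{A=A^\dagger:\ \operatorname{Tr}A=0,\ \langle v|A|v\rangle=0\}.
$$

For $t\in\{\eta\bar\epsilon,(1-\eta)\bar\epsilon\}$, define

$$
\rho_t=\bar\rho_t+\xi G,\qquad\bar\rho_t=(1-t)\sigma+t\,vv^\dagger,\qquad\xi^2=\frac{\eta^2\bar\epsilon}{2m^3}.
$$

For small $c$, we have $t\le1/(4k)$. With probability at least $1-\eta$, we have $\|G\|_2^2\le m^2/\eta$, and hence $2k\xi^2\|G\|_2^2\le\eta\bar\epsilon$. On this event, the condition $\langle v|G|v\rangle=0$ gives

$$
\|\bar\rho_t^{-1/2}\,\xi G\,\bar\rho_t^{-1/2}\|_2^2\le2k\xi^2\|G\|_2^2/t\le1,
$$

so $\rho_t$ is a state. Its block $A$ on $v^\perp$ satisfies $\operatorname{Tr}A=1-t$ and $\operatorname{Tr}A^2\le(1-t)^2/k+\xi^2\|G\|_2^2$. The fidelity equals $(\operatorname{Tr}\sqrt A)^2/k$. Cauchy–Schwarz and Eq. (S9) therefore give $t\le\epsilon\le t+\eta\bar\epsilon$. Thus HPFE distinguishes the two values of $t$ with error probabilities summing to at most $2(\delta+\eta)$.

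Next, put $x=\langle v|X|v\rangle$ and expand $v$ in an eigenbasis of $X$. Let $w$ be its total weight on the two extreme eigenvectors, so that $\mathbb E[1/w]=m-1$. Given the other weights, $x$ is uniform on an interval of length at least $w/\sqrt m$. So $x$ has density at most $m^{3/2}$, and $|x|\ge\eta m^{-3/2}$ except with probability $2\eta$.

The operator $Y=vv^\dagger-\sigma-X/x$ lies in $\mathcal T_v$ and satisfies $\|Y\|_2\le3/|x|$. Since $X$ is invisible, changing $t$ by $\Delta t$ has the same effect on the data as shifting $G$ by $\Delta t\,Y/\xi$. The TV distance caused by this Gaussian shift is at most its norm. When $|x|\ge\eta m^{-3/2}$, this norm is at most

$$
3\sqrt2\,m^3\sqrt{\bar\epsilon}/\eta^2\le\eta\qquad\text{for }\bar\epsilon\le c/k^6 .
$$

Even given $v$, the error probabilities must therefore sum to at least $1-3\eta>2(\delta+\eta)$, a contradiction. ∎

## S6. Clifford measurements

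### A. Recovery near a known subspace

We use two concentration inequalities.

* **Matrix Chernoff bound** [25]. If $0\le X_i\le\mathbb 1$ are independent operators in dimension $m$ and $\sum_i\mathbb EX_i\ge a\mathbb 1$, then $\sum_iX_i\ge a\mathbb 1/2$ except with probability $me^{-a/8}$.
* **Minsker's estimator** [26]. Let $Y_1,\dots,Y_M$ be i.i.d. Hermitian $b\times b$ matrices with $\|\mathbb EY_1^2\|\le v^2$. For $y>0$, put $\vartheta=y/v^2$ and $\psi(x)=\operatorname{sgn}(x)\ln(1+|x|+x^2/2)$. Then $\|(M\vartheta)^{-1}\sum_i\psi(\vartheta Y_i)-\mathbb EY_1\|\le y$ except with probability $2be^{-My^2/(2v^2)}$. This estimator is Lipschitz in the $Y_i$, because $|\psi'|\le1$.

**Lemma S5.** *Suppose $b\ge\max\{k,2\}$ is a power of 2, $P$ is a known projector of rank at most $k$ on $\mathbb C^b$, $\Lambda>0$, and $0<\zeta<1$. Let $\omega$ be an unknown element of*

$$
\mathcal K=\{\omega\ge0:\ \operatorname{Tr}[(\mathbb 1-P)\omega]\le\Lambda\}.
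$$

*Then sufficiently accurate measurements of the diagonals of $V\omega V^\dagger$, for $C_\zeta k\ln^2b$ independent random Clifford unitaries $V$, yield $\hat\omega\in\mathcal K$ with $\|\hat\omega-\omega\|\le\zeta\Lambda/k$, with probability at least $1-\zeta$.*

*Proof.* Let $\mathcal D_V$ denote dephasing in the measured basis, and define

$$
\mathcal A_V(X)=(b+1)\mathcal D_V(X)-(\operatorname{Tr}X)\mathbb 1 .
$$

This superoperator is self-adjoint with spectrum in $[0,b+1]$. The Clifford group is a 3-design [24], so $\mathbb E\mathcal A_V=\mathrm{id}$. Writing $X_0$ for the traceless part of $X$, the third-moment formula gives (cf. Refs. [2, 9])

$$
\mathbb E\,\mathcal A_V(X)^2=\frac{b+1}{b+2}\big(\|X_0\|_2^2\mathbb 1+2X_0^2\big)-X_0^2+X^2\le3\|X\|_2^2\,\mathbb 1. \tag{S12}
$$

Write $X_\perp=(\mathbb 1-P)X(\mathbb 1-P)$ and $\mathcal TX=X-X_\perp$. Then $\|\mathcal TX\|_2^2\le2\|PX\|_2^2$. A difference $X$ of two elements of $\mathcal K$ satisfies $\|X_\perp\|_1\le2\Lambda$.

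*Initial estimate.* On the range of $\mathcal T$, put $\mathcal B=\mathcal T\mathcal A_V\mathcal T/(12k)$. Then $\mathbb E\mathcal B=1/(12k)$, and Eq. (S12) gives $\mathbb E\mathcal B^2\le1/(24k)$. Since $\min\{x,1\}\ge x-x^2$, it follows that $\mathbb E\min\{\mathcal B,1\}\ge1/(24k)$.

Apply the Chernoff bound to $M$ independent copies of $\min\{\mathcal B,1\}$. Except with probability $b^2e^{-M/(192k)}$, the seminorm defined by

$$
|X|^2=\frac1M\sum_i\operatorname{Tr}[X\mathcal A_{V_i}(X)]
$$

satisfies $\|\mathcal TX\|_2\le2|\mathcal TX|$ for all $X$. It always satisfies $|X|\le\sqrt{b+1}\,\|X\|_2$.

This seminorm depends only on the measured diagonals. By fitting the data, we can therefore choose $\omega'\in\mathcal K$ such that $X=\omega-\omega'$ has $|X|\le\Lambda$. Then

$$
\|X\|_2\le\|X_\perp\|_2+2\big(|X|+|X_\perp|\big)\le10b\Lambda .
$$

*Refinement.* Suppose $\omega'\in\mathcal K$ and $X=\omega-\omega'$ satisfies $\|X\|\le x$, where $x\ge\zeta\Lambda/k$ is known. Then

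$$
\|X\|_2^2\le2kx^2+2\Lambda x\le4kx^2/\zeta .
$$

Take $M$ unused unitaries, which are independent of $\omega'$. Their data give the CRM residuals $Y_i=\mathcal A_{V_i}(\omega)-\mathcal A_{V_i}(\omega')$, whose mean is $X$. By Eq. (S12), Minsker's estimator applies with $v^2=12kx^2/\zeta$ and $y=x/5$. It fails with probability at most $2be^{-M\zeta/(600k)}$.

Allowing a further error $x/20$ for measurement inaccuracy, we obtain $\omega$ within $x/4$ in operator norm. A nearest point of $\mathcal K$ is then within $x/2$ of $\omega$.

Starting from $x=10b\Lambda$, at most $\lceil\log_2(10bk/\zeta)\rceil$ refinements suffice. With $M=C_\zeta k\ln b$, the total failure probability is at most $\zeta$. All unitaries are drawn in advance, and only the postprocessing is iterative. ∎

### B. Proof of Theorem 4

*Part 1.* Apply Lemma S4 with a random Clifford unitary $U$, the single label $z=0$, and $b=O(k^2)$. Let $Q$ map onto the support of $\sigma$. On the good event, Lemma S1 gives $\tilde\lambda\le2\lambda\le6\bar\epsilon=:\Lambda$.

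Follow $U$ with independent random Clifford unitaries $V$ on the last $\log_2b$ qubits. These circuits do not depend on the target, and for large finite $R$ they measure the diagonals of $V\omega_0V^\dagger$ to any required accuracy. Lemma S5 with $P=P_0$ uses $O(k\ln^2(2k))$ circuits and returns $\hat\omega$ with

$$
\|T_0\hat\omega T_0^\dagger-\tilde\rho\|_1\le2\zeta\Lambda,\qquad|\operatorname{Tr}\omega_0-\operatorname{Tr}(P_0\hat\omega)-\tilde\lambda|\le\zeta\Lambda .
$$

The trace $\operatorname{Tr}\omega_0$ is measured directly. For a small constant $\zeta$, Eq. (S1) and Lemmas S4 and S1 establish HPFE.

*Parts 2 and 3.* Let $m$ be a power of two and $\mathcal H_0=|0\cdots0\rangle\otimes\mathbb C^m$. The outcome probabilities of a Clifford circuit are linearly equivalent to the expectation values of $d$ commuting Pauli operators $P'\otimes P''$. On $\mathcal H_0$, such an expectation value vanishes unless $P'$ is diagonal. The factors $P''$ that accompany a diagonal $P'$ commute with one another. Hence $N$ Clifford circuits give at most $N(m-1)$ independent linear functionals of a traceless operator on $\mathcal H_0$.

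For part 2, let $m$ be the largest power of two not exceeding $k+1$. The lower-bound argument of Sec. S5, applied to targets of rank $m-1$, uses only the existence of an invisible operator. It therefore forces $N(m-1)\ge m^2-1$, so $N\ge m+1>k/2$.

For part 3, we may assume that $k$ is large. Let $m$ be the largest power of two below $k$, let $\Pi_0$ project onto $\mathcal H_0$, and take

$$
\sigma=(1-\bar\epsilon)\,|1\cdots1\rangle\langle1\cdots1|+\bar\epsilon\,\Pi_0/m .
$$

The proof of Theorem 2 applies to this $\mathcal H_0$ with $K=m$, and the rank bound $Nd$ improves to $Nm$. Thus $Nm\ge cm^2/\ln^8m$. Since $m\ge k/2$, the claim follows. ∎
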